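# Online Planning with Many Metrics and an Imperfect Aggregate Forecast: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker selects an outcome in $[0,1]^K$ in each of $\Gamma$ periods to maximize a concave Lipschitz function of the average outcome. The arrivals are arbitrary. The only prior information is a forecast of the set of averages achievable in hindsight, with Hausdorff error $\varepsilon$ in the normalized $p$-norm. We determine the minimax regret, up to powers of $\log(1/\varepsilon)$, when $\varepsilon$ is small, $K\ge\varepsilon^{-10}$ and $\Gamma\ge\varepsilon^{-2}$. It is $\varepsilon^{1/3}$ for every fixed $1<p<\infty$, and $\min\{1,(\varepsilon\log K)^{1/3}\}$ for $p=\infty$. The lower bounds hold even when the law of the arrivals is known. Drawing weights from a fixed distribution, as in the offline-to-online framework of Cheung and Lyu, attains the optimal exponent for $1<p\le2$. For $p>2$, the best policy that ignores the online history has exponent $1/(p+1)$, while a deterministic re-solving rule attains $1/3$ without knowing $\varepsilon$. Our upper bounds place no limit on computation. For $p<\infty$, we show that black-box policies need exponentially many oracle calls in $K$ to attain them.

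## 1. Introduction

Cheung and Lyu (2025) study online planning with a concave objective over $K$ performance metrics in a non-stationary environment. Their offline-to-online (O2O) framework first computes a list of weight vectors. In each period, it draws one of them and maximizes the weighted outcome. The list makes no use of the timing of the scenarios. This suggests that the information needed for planning is the *achievable region*, the set of average outcomes that can be reached in hindsight.

We ask how accurately this region must be forecast when there are many metrics. Cheung and Lyu treat imperfect information in their Corollary 1, through a discrepancy that bounds the change in the average output of the optimization oracle. That output can move by a constant under an arbitrarily small change in the rewards. We assume only that the forecast region is close to the realized one. We impose no independence and no period-by-period match between forecast and arrivals.

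### 1.1. Main Contributions

The table gives the optimal regret for small $\varepsilon$, $K\ge\varepsilon^{-10}$ and even $\Gamma\ge\varepsilon^{-2}$. Each entry has matching upper and lower bounds, up to powers of $\log(1/\varepsilon)$ and constants depending on $p$.

| Norm | All online policies | History-independent policies |
|---|---|---|
| $1<p\le2$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ |
| $2<p<\infty$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/(p+1)}$ |
| $p=\infty$ | $\min\{1,(\varepsilon\log K)^{1/3}\}$ | constant |

For $p=1$, the regret lies between $\varepsilon^{1/3}/\log^2(1/\varepsilon)$ and $(\varepsilon\log K)^{1/3}$, up to constants. We do not determine the minimax regret for smaller $K$.

The main technical result is the lower bound for all policies. It rules out every guarantee of the form $\varepsilon^a\,\mathrm{polylog}(K)$ with $a>1/3$. The instance forces about $\varepsilon^{-2/3}$ successive mistakes, each costing about $\varepsilon$. The difficulty is to prevent the forecast errors behind these mistakes from adding up. We give each node of a binary tree its own price coordinate, and cancel the errors along the branch that carries most of the price vector.

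### 1.2. Related Literature

Our algorithms use the dual view of Agrawal and Devanur (2015). Jiang et al. (2025) bound the regret by the sum of Wasserstein distances between the true and forecast distributions of each period. Balseiro et al. (2023) obtain such a guarantee for one resource from one sample per period. Both assume independent arrivals and a forecast aligned in time. Yang et al. (2026) prove that re-solving is robust to distribution shift for generalized-mean welfare.

Ghuge et al. (2025) and Faw et al. (2026) handle many resources with one sample from each of a sequence of independent distributions. Their bounds are stronger than ours in that setting. We take the term history-independent from Faw et al. (2026). Lavastida et al. (2021) and Cohen and Panigrahi (2023) use learned weights for matching and load balancing under adversarial order.

Several ingredients come from other areas. Averaging maximizers over random weights is the idea behind the Steiner point (see Bubeck et al. 2020). Our cancellation is a smooth version of heavy-path decomposition (Sleator and Tarjan 1983), and it is convexified with the hyperbolic entropy of Ghai et al. (2020). The nesting used for $p=\infty$ follows Azar et al. (1995). The oracle lower bound hides a random direction, in the spirit of Singer and Vondrák (2015).

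Section 2 gives the model and Section 3 states the results. Appendix A contains the proofs. Appendix B concerns computation, and Appendix C treats long-term constraints and random scenarios.

## 2. Model

Fix conjugate exponents $p,q\in[1,\infty]$. On $\mathbb R^K$ we use
$$\langle\theta,v\rangle=\frac1K\sum_i\theta_iv_i,\qquad \|v\|_p=\Big(\frac1K\sum_i|v_i|^p\Big)^{1/p},$$
so that $[0,1]^K$ has diameter one. The same notation applies in other dimensions. Unnormalized norms and products are written $|x|_p$ and $x\cdot y$. We set
$$\Theta=\{\theta:\|\theta\|_q\le1\},\qquad \kappa=\min\{\max(p,q),\,2+\log K\}.$$
The letters $c,C$ denote positive absolute constants.

In period $\gamma$, the decision maker (DM) observes a nonempty compact set $F_\gamma\subseteq[0,1]^K$ and irrevocably selects $f_\gamma\in F_\gamma$. Let $\bar f=\frac1\Gamma\sum_\gamma f_\gamma$ and $h_\gamma(\theta)=\max_{f\in F_\gamma}\langle\theta,f\rangle$. The oracle $\mathcal O(\theta,F_\gamma)$ returns a maximizer, measurably in $\theta$. The achievable region and its support function are
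$$A=\frac1\Gamma\sum_\gamma\operatorname{conv}F_\gamma,\qquad h=\frac1\Gamma\sum_\gamma h_\gamma .$$

The DM knows $\Gamma$, a concave objective $\phi$ that is 1-Lipschitz for $\|\cdot\|_p$, and a nonempty compact convex forecast $\hat A\subseteq[0,1]^K$ with support function $\hat h$. The *forecast error* is the Hausdorff distance
$$d_p(A,\hat A)=\max_{\theta\in\Theta}|h(\theta)-\hat h(\theta)|.$$
The regret is $\mathrm{Reg}=\max_{v\in A}\phi(v)-\phi(\bar f)$. The minimax regret is the best expected regret that can be guaranteed over all sequences with forecast error at most $\varepsilon$, for the worst $\hat A$ and $\phi$.

Our algorithms track a target $w\in\hat A$. If $w$ maximizes $\phi$ over $\hat A$, then
$$\mathrm{Reg}\le d_p(A,\hat A)+\|\bar f-w\|_p. \tag{1}$$

A policy is *history-independent* if $f_\gamma$ depends only on $\gamma$, $F_\gamma$, the initial data and a random seed. The O2O policies are of this type.

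## 3. Algorithms and Performance Guarantees

### 3.1. Re-solving against the Forecast

Let $p\ge2$. Set $\lambda^2=4\kappa$ and $\Lambda(\theta)=\frac{\kappa-1}2\|\theta\|_{\kappa/(\kappa-1)}^2$. After period $\gamma$, the DM can evaluate the forecast slack
$$\hat R_\gamma(\theta)=\hat h(\theta)-\langle\theta,w\rangle-\frac1\Gamma\sum_{s\le\gamma}\big[h_s(\theta)-\langle\theta,f_s\rangle\big].$$

**Algorithm 1.** For $\gamma=0,\ldots,\Gamma-1$:

1. Compute a maximizer $\theta_\gamma$ of $-\hat R_\gamma(\theta)/(\lambda^2+\Lambda(\theta))$ over $\Theta$.
2. Select $f_{\gamma+1}=\mathcal O(\theta_\gamma,F_{\gamma+1})$.

THEOREM 1. *Let $2\le p\le\infty$ and $w\in\hat A$. On every sequence, with $\varepsilon=d_p(A,\hat A)$, Algorithm 1 satisfies*
$$\|\bar f-w\|_p\le27(\kappa\varepsilon)^{1/3}+12\sqrt{\kappa/\Gamma}.$$

The algorithm does not use $\varepsilon$. It is deterministic, so the bound also holds when arrivals react to past decisions.

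### 3.2. Fixed Weight Distributions

THEOREM 2. *Given $\hat A$, $w\in\hat A$ and $\varepsilon\in(0,1]$, there is a distribution $\rho$ on $\mathbb R^K$ with the following property. Draw $Y_\gamma\sim\rho$ independently and select $f_\gamma=\mathcal O(Y_\gamma,F_\gamma)$. On every fixed sequence with forecast error at most $\varepsilon$,*
$$\mathbb E\|\bar f-w\|_p\le C\sqrt{\kappa/\Gamma}+\begin{cases}C(\kappa\varepsilon)^{1/3},&1\le p\le2,\\ C\varepsilon^{1/(p+1)},&2\le p<\infty.\end{cases}$$

The second rate cannot be improved without using the history. For $p=\infty$ we read $\varepsilon^{1/(p+1)}$ as 1.

PROPOSITION 1. *Let $2\le p\le\infty$, $\varepsilon\in(0,1]$, $K\ge66/\varepsilon$, and let $\Gamma$ be even. There are $\hat A$ and $\phi$ for which every history-independent policy has $\mathbb E[\mathrm{Reg}]\ge c\,\varepsilon^{1/(p+1)}$ on some sequence with forecast error at most $\varepsilon$.*

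### 3.3. Lower Bounds for All Policies

THEOREM 3. *There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, $K\ge\varepsilon^{-10}$ and $\Gamma\ge\varepsilon^{-2}$. In each case below, there are a forecast $\hat A$ and a random sequence with $d_\infty(A,\hat A)\le\varepsilon$ surely, such that the bound holds for every online policy, even one that knows the law of the sequence.*

*(a) For $1\le p\le\infty$ and $\phi(v)=-\|v-\frac12\mathbf 1\|_p$,*
$$\mathbb E[\mathrm{Reg}]\ge\frac{c\,\varepsilon^{1/3}}{\log^2(1/\varepsilon)}.$$

*(b) For $p=\infty$ and $\phi(v)=\min_iv_i$,*
$$\mathbb E[\mathrm{Reg}]\ge\frac{c\min\{1,(\varepsilon\log K)^{1/3}\}}{\log^3(1/\varepsilon)}.$$

Since $d_p\le d_\infty$ and $\mathrm{Reg}\le1$, these results and (1) give the table in Section 1.1.

## A. Proofs

### A.1. Proof of Theorem 1

For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex for $\|\cdot\|_r$ (Ball et al. 1994). With $r=\kappa/(\kappa-1)$, we have $\|\theta\|_q\le\|\theta\|_r\le e\|\theta\|_q$. Hence $\Lambda$ is 1-strongly convex for $\|\cdot\|_q$, and $0\le\Lambda\le\lambda^2$ on $\Theta$.

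Define the true slack
$$R_\gamma(\theta)=\hat R_\gamma(\theta)+h(\theta)-\hat h(\theta)=\frac1\Gamma\sum_{s>\gamma}h_s(\theta)+\Big\langle\theta,\frac1\Gamma\sum_{s\le\gamma}f_s-w\Big\rangle.$$
It is convex and lies within $\varepsilon$ of $\hat R_\gamma$ on $\Theta$. Also, $\min_\Theta R_\Gamma=-\|\bar f-w\|_p$.

For $0\le\gamma\le\Gamma$, let $\mu_\gamma=\max_\Theta[-\hat R_\gamma/(\lambda^2+\Lambda)]$. Since $\hat R_0\ge0=\hat R_0(0)$, we have $\mu_0=0$. Since $0\le\hat R_\gamma-\hat R_{\gamma+1}\le1/\Gamma$ on $\Theta$,
$$\mu_\gamma\le\mu_{\gamma+1}\le\mu_\gamma+1/(\Gamma\lambda^2). \tag{2}$$
The function $\hat R_\gamma+\mu_\gamma\Lambda$ has minimum $-\mu_\gamma\lambda^2$ on $\Theta$, attained at $\theta_\gamma$. Thus the potential $\Phi_\gamma=\min_\Theta(R_\gamma+\mu_\gamma\Lambda)$ satisfies
$$|\Phi_\gamma+\mu_\gamma\lambda^2|\le\varepsilon. \tag{3}$$

**Step 1: One period.** Suppose $\mu_\gamma>0$, and let $\theta^*$ attain $\Phi_\gamma$. The point $\theta_\gamma$ is $2\varepsilon$-optimal for the same problem. Strong convexity gives $\|\theta_\gamma-\theta^*\|_q\le2\sqrt{\varepsilon/\mu_\gamma}$.

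For $f\in F_{\gamma+1}$, the choice of $f_{\gamma+1}$ gives
$$\langle\theta,f-f_{\gamma+1}\rangle\le\langle\theta-\theta_\gamma,f-f_{\gamma+1}\rangle\le\|\theta-\theta_\gamma\|_q.$$
So $R_{\gamma+1}(\theta)\ge R_\gamma(\theta)-\|\theta-\theta_\gamma\|_q/\Gamma$. Using $\mu_{\gamma+1}\Lambda\ge\mu_\gamma\Lambda$ and writing $a=\|\theta-\theta^*\|_q$, we obtain
$$\Phi_{\gamma+1}-\Phi_\gamma\ge\min_{a\ge0}\Big\{\frac{\mu_\gamma a^2}2-\frac{a+2\sqrt{\varepsilon/\mu_\gamma}}\Gamma\Big\}=-\frac1{2\mu_\gamma\Gamma^2}-\frac2\Gamma\sqrt{\frac\varepsilon{\mu_\gamma}}. \tag{4}$$

**Step 2: Summation.** Let $x=\mu_\Gamma\lambda^2$. Since $\hat R_\Gamma\ge-2x$ on $\Theta$, we have $\|\bar f-w\|_p\le\varepsilon+2x$. We may assume $x>0$. Let $\gamma_0$ be the first index with $\mu_{\gamma_0}\ge\mu_\Gamma/2$. Then
$$\frac x2-\frac1\Gamma-2\varepsilon\le\Phi_{\gamma_0}-\Phi_\Gamma\le\frac{\lambda^2}{x\Gamma}+\sqrt{\frac{8\lambda^2\varepsilon}x}.$$
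The first inequality is by (2) and (3), and the second sums (4). One of the four terms other than $x/2$ has size at least $x/8$. As $\lambda^2\ge8$ and $\varepsilon\le1$, this gives
$$x\le\max\Big\{8(\lambda^2\varepsilon)^{1/3},\sqrt{8\lambda^2/\Gamma}\Big\}.$$
Substituting $\lambda^2=4\kappa$ completes the proof. ■

### A.2. Proof of Theorem 2

Write $\hat R(\theta)=\hat h(\theta)-\langle\theta,w\rangle$, so that $0\le\hat R(\theta)\le\|\theta\|_q$. For an integer $n\ge1$, let
$$a_n=\sup_\pi\ \mathbb E\Big\|\frac1n\sum_{i=1}^n(u_i-\mathbb Eu_i)\Big\|_q,$$
where the $u_i$ are independent draws from a distribution $\pi$ on $\Theta$.

**Step 1: Choosing $\rho$.** We claim that some distribution $\rho$ on $2n\Theta$ satisfies
$$\mathbb E_{Y\sim\rho}[\hat R(Y+u)-\hat R(Y)]\le a_n\quad\text{for all }u\in\Theta. \tag{5}$$
The payoff is continuous and both sets are compact. By the minimax theorem, it suffices to respond to a fixed distribution $\pi$ of $u$.

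Let $Z_j=-n\,\mathbb Eu+\sum_{i\le j}u_i$, and take $Y=Z_j$ with $j$ uniform on $\{0,\ldots,n-1\}$. Since $Z_j+u$ has the law of $Z_{j+1}$, the expected payoff is
$$\frac1n\mathbb E[\hat R(Z_n)-\hat R(Z_0)]\le\frac1n\mathbb E\|Z_n\|_q\le a_n.$$

**Step 2: The mean outcome.** Let $v(Y)=\frac1\Gamma\sum_\gamma\mathcal O(Y,F_\gamma)$. For $u\in\Theta$ and $Y\in2n\Theta$,
$$\langle u,v(Y)-w\rangle\le h(Y+u)-h(Y)-\langle u,w\rangle\le\hat R(Y+u)-\hat R(Y)+5n\varepsilon.$$
Taking expectations and using (5) yields $\|\mathbb E\bar f-w\|_p\le a_n+5n\varepsilon$.

**Step 3: Choosing $n$.** For independent random signs $r_i$ and fixed $u_i\in\Theta$, the standard type inequalities bound $\mathbb E\|\sum_i r_iu_i\|_q$ by $n^{1/q}$ if $q\le2$, and by $\sqrt{qn}$ if $2\le q<\infty$ (Ledoux and Talagrand 1991). For $q>2+\log K$, the $q$-norm is within a factor $e$ of the $(2+\log K)$-norm. Symmetrization therefore gives
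$$a_n\le2e\sqrt{\kappa/n}\ \ (p\le2),\qquad a_n\le2n^{-1/p}\ \ (p\ge2).$$
Take $n=\lceil\kappa^{1/3}\varepsilon^{-2/3}\rceil$ and $n=\lceil\varepsilon^{-p/(p+1)}\rceil$, respectively.

Finally, each coordinate of $\bar f-\mathbb E\bar f$ is sub-Gaussian with variance proxy $1/(4\Gamma)$. Hence $\mathbb E\|\bar f-\mathbb E\bar f\|_p\le C\sqrt{\kappa/\Gamma}$. ■

### A.3. Proof of Proposition 1

Let $n=\lceil32\varepsilon^{-p/(p+1)}\rceil$ and $V=n^{-1/p}$, so that $V/n\le\varepsilon$. We first use $2n$ metrics. For $s\in\{\pm1\}^n$, define
$$F(s)=\Big\{\Big(\big(\tfrac12+\tfrac{V}{2n}\,s\cdot z\big)\mathbf 1_n,\ \tfrac12(\mathbf 1_n+z)\Big):z\in\{\pm1\}^n\Big\}.$$
Its convex hull is a sum of $n$ segments, and the $i$th depends only on $s_i$. The alternating sequence $F(s),F(-s),\ldots$ therefore has the same achievable region for every $s$. Let this region be $\hat A$. It contains $w=(\frac{1+V}2\mathbf 1_n,\frac12\mathbf 1_n)$. Set $\phi(v)=-\|v-w\|_p$.

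Let $z_\gamma(s)$ be the policy's choice on $F(s)$ in period $\gamma$. With $s$ uniform, put $c_i=\frac1\Gamma\sum_\gamma\mathbb E[s_iz_{\gamma,i}(s)]$.

If every $c_i<1/2$, use the alternating sequence with uniform $s$. Each of the first $n$ metrics misses its target by at least $V/4$ in expectation.

Otherwise $c_i\ge1/2$ for some $i$. Use the same sequence, but overwrite coordinate $i$ in all periods with one uniform sign $b$. The forecast error is at most $V/n$, and each period's sign vector is still uniform. Thus $\mathbb E[b(\bar f_{n+i}-\frac12)]=c_i/2\ge1/4$.

In both cases $\mathbb E\|\bar f-w\|_p\ge V/8$. To obtain $K$ metrics, repeat each one $\lfloor K/2n\rfloor$ times and fix the rest at $1/2$. Distances shrink by at most a factor of two. The expected regret is at least $V/16-V/n\ge V/32\ge c\,\varepsilon^{1/(p+1)}$. ■

### A.4. Proof of Theorem 3

We first build convex functions on a tree with exponentially many coordinates. We then convert them to outcome sets with polynomially many metrics. Parts (a) and (b) are proved in Sections A.4.3 and A.4.4.

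Throughout, $N\ge N_0$ for a large absolute constant $N_0$, and $\sigma$ is uniform on $\{\pm1\}^N$. The instance has $3N$ stages. Stage $j$ depends only on $\sigma_{1:t(j)}$, where $t(j)=\min\{\lfloor j/2\rfloor,N\}$.

#### A.4.1. The tree construction.

Let $\mathcal V$ be the set of sign strings of length less than $N$. A string of length $t-1$ is a node at level $t$. In $\mathbb R^{\mathcal V}$, define
$$\alpha_t=\sigma_{1:t-1},\qquad y^t=\sum_{s\le t}\sigma_se_{\alpha_s}.$$
The sequence $(y^t)$ is a martingale.

LEMMA 1. *There is an absolute constant $C_1$ such that, with $L=C_1\log N$, the following holds. There are convex functions $g_1,\ldots,g_{3N},\hat g$ on $\mathbb R^{\mathcal V}$, where $g_j$ depends only on $\sigma_{1:t(j)}$ and $\hat g\ge0$ is deterministic, such that for every $\sigma$:*

*(i) Each function is 1-Lipschitz for $|\cdot|_2$, vanishes at 0, and is even in each coordinate with at most one exception.*

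*(ii) $\big|\frac1{3N}\sum_jg_j(y)-\hat g(y)\big|\le1/N$ for all $y$.*

*(iii) $\frac1{3N}\sum_jg_j(y^{t(j)})=-1/(3L)$.*

PROOF. Let $d(y)$ be the Euclidean distance from $y$ to $\{y':|y'|_1\le N,\ |y'|_\infty\le1\}$. Define
$$r_t(y)^2=d(y)^2+\sum_{\mathrm{level}(\alpha)\ge t}y_\alpha^2,\qquad \tau(y)=\frac{\max\{4,d(y)\}}N,\qquad\tau_0=\frac4N.$$
The functions $d$, $r_t$ and $\tau$ are convex and even in every coordinate.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Let $U(r)=r^2$ for $r\le4$ and $U(r)=8r-16$ otherwise. Let
$$\psi(x,\tau)=x\operatorname{arsinh}(x/\tau)-\sqrt{x^2+\tau^2}+\tau .$$
This is the perspective of a nonnegative convex function, so it is nonnegative and jointly convex. Its derivatives are
$$\partial_x\psi=\operatorname{arsinh}(x/\tau),\qquad\partial_x^2\psi=(x^2+\tau^2)^{-1/2},\qquad\partial_\tau\psi=1-\sqrt{1+x^2/\tau^2}.$$

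Let $m_\alpha$ be the sum of $y_{\alpha'}^2$ over $\alpha$ and its descendants, with $m_\alpha=0$ for strings of length $N$. The ratio
$$\zeta_\alpha=\frac{m_{\alpha+}-m_{\alpha-}}{m_{\alpha+}+m_{\alpha-}+\sqrt{y_\alpha^2+\tau_0^2}}$$
points toward the heavier child of $\alpha$. For a large absolute constant $C_0$, and with $\tau=\tau(y)$, set
$$\begin{aligned}
a_t&=\zeta_{\alpha_t}y_{\alpha_t}\chi(r_t)+C_0U(r_t)+C_0\big[\psi(y_{\alpha_t},\tau)+2N(\tau-\tau_0)\big],\\
b_t&=-\sigma_ty_{\alpha_t}\chi(r_t)+C_0(U(r_t)-1)_+,\\
c_\sigma&=C_0\Big[\sum_{\alpha\notin\{\alpha_1,\ldots,\alpha_N\}}\psi(y_\alpha,\tau)+N^2(\tau-\tau_0)\Big],\\
P&=C_0\sum_t\big(U(r_t)+(U(r_t)-1)_+\big)+C_0\Big[\sum_\alpha\psi(y_\alpha,\tau)+3N^2(\tau-\tau_0)\Big].
\end{aligned}$$
The first term of $b_t$ causes the DM's loss. The first term of $a_t$ does not depend on $\sigma_t$, and it offsets the resulting forecast error. The other terms restore convexity. We take
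$$g_{2t-1}=\frac{a_t}L,\qquad g_{2t}=\frac{b_t}L,\qquad g_j=\frac{c_\sigma}{NL}\ \ (j>2N),\qquad\hat g=\frac P{3NL}.$$

**Step 1: The bracketed terms.** Write $y=y'+y''$ with $|y'|_1\le N$, $|y'|_\infty\le1$ and $|y''|_2=d(y)$. We have $1/\tau\le N/4$ and $d(y)/\tau\le N$. Hence
$$|\partial_\tau\psi(y_\alpha,\tau)|\le\frac{|y_\alpha|}\tau\le2N,\qquad\sum_\alpha|\partial_\tau\psi(y_\alpha,\tau)|\le\frac{|y'|_1}\tau+\frac{d(y)^2}{2\tau^2}\le N^2.$$
Each bracket is thus a jointly convex function of $(y,\tau)$ whose $\tau$-derivative is nonnegative at every point $(y,\tau(y))$. Its tangent planes at these points remain convex after substituting $\tau(\cdot)$. The bracket is their supremum, so it is convex in $y$.

We also have $|\partial_x\psi(y_\alpha,\tau)|\le\operatorname{arsinh}(2N)$. Since $\operatorname{arsinh}$ is 1-Lipschitz and $\operatorname{arsinh}x\le2\sqrt x$,
$$\Big(\sum_\alpha|\partial_x\psi(y_\alpha,\tau)|^2\Big)^{1/2}\le2\sqrt{|y'|_1/\tau}+d(y)/\tau\le2N.$$
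The function $\tau(\cdot)$ is $1/N$-Lipschitz. So the bracket in $a_t$ is $C\log N$-Lipschitz, and those in $c_\sigma$ and $P$ are $CN$-Lipschitz.

**Step 2: Proving convexity and (i).** Treat $d$ temporarily as a free real variable, so that $r_t$ is a Euclidean norm of some of the variables. A convex function of $(y,d)$ that is even in $d$ is nondecreasing in $d\ge0$. It therefore remains convex after substituting $d(y)$.

Convexity can be checked locally. The function $b_t$ is convex on $\{r_t<2\}$ and locally convex on $\{r_t>3\}$, because $\chi$ is constant there. On $\{1<r_t<4\}$, the Hessian of $y_{\alpha_t}\chi(r_t)$ has bounded operator norm and is dominated by that of $C_0r_t^2$. Hence $b_t$ is convex.

Near any $y$ with $r_t(y)>3$, the function $a_t$ is convex by Step 1. It remains to consider the convex set $\{r_t<4\}$, on which $\tau=\tau_0$. Let $x=y_{\alpha_t}$, and let $z$ collect the coordinates of the strict descendants of $\alpha_t$. Put
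$$s=\sqrt{x^2+\tau_0^2},\qquad Q=m_{\alpha_t+}-m_{\alpha_t-},\qquad D=|z|_2^2+s,$$
so that $x\zeta_{\alpha_t}=xQ/D$.

Differentiate along a line. Let $\nu$ be the length of its velocity in the variables that enter $r_t$, and let $E=|\dot x|/\sqrt s+|\dot z|_2$. Then
$$|\dot x|\le\sqrt D\,E,\qquad|\dot Q|,|\dot D|\le2\sqrt D\,E,\qquad|\ddot Q|,|\ddot D|\le2E^2.$$
Since $|x|,|Q|\le D$, the map $(x,Q,D)\mapsto xQ/D$ has first partial derivatives bounded by 1 and second partial derivatives bounded by $2/D$. The chain rule gives
$$|(xQ/D)''|\le\frac2D\big(5\sqrt D\,E\big)^2+4E^2=54E^2.$$
On $\{r_t<4\}$ we also have $|xQ/D|\le4$ and $|(xQ/D)'|\le2|\dot x|+16|\dot z|_2$. Consequently,
$$\big|\big(x\zeta_{\alpha_t}\chi(r_t)\big)''\big|\le C\big(\dot x^2/s+\nu^2\big).$$
The second derivative of $\psi(x,\tau_0)+r_t^2$ is $\dot x^2/s+2\nu^2$. Thus $a_t$ is convex when $C_0$ is large.

These estimates also show that the first terms of $a_t$ and $b_t$ are $C$-Lipschitz. With Step 1, all $g_j$ and $\hat g$ are 1-Lipschitz when $C_1$ is large. They vanish at 0. The only coordinate in which evenness can fail is $y_{\alpha_t}$, for $a_t$ and $b_t$.

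**Step 3: Proving (ii).** By construction,
$$\sum_t(a_t+b_t)+c_\sigma-P=\sum_ty_{\alpha_t}(\zeta_{\alpha_t}-\sigma_t)\chi(r_t). \tag{6}$$
Only indices with $r_t<3$ contribute. They form a final segment of $\{1,\ldots,N\}$.

Fix such an index and keep the notation $x,s,D$. Write $m_t=m_{\alpha_t}$, with $m_{N+1}=0$. Let $n_t$ be the mass of the child of $\alpha_t$ that the path does not take. Then $m_t=x^2+m_{t+1}+n_t\le9$, and
$$|\zeta_{\alpha_t}-\sigma_t|=\frac{2n_t+s}D,\qquad D\ge m_{t+1}+n_t+\frac{|x|+\tau_0}2\ge\frac{m_t+\tau_0}6.$$
Using $s\le|x|+\tau_0$ and $|x|\le\min\{3,D\}$, we obtain
$$|x|\,|\zeta_{\alpha_t}-\sigma_t|\le\frac{6n_t+x^2}D+\tau_0\le36\,\frac{m_t-m_{t+1}}{m_t+\tau_0}+\tau_0\le36\log\frac{m_t+\tau_0}{m_{t+1}+\tau_0}+\tau_0.$$
The sum telescopes. Hence (6) is at most $36\log(1+9N/4)+4\le3L$ in absolute value, which proves (ii).

**Step 4: Proving (iii).** Every $y^t$ has $d(y^t)=0$ and $\tau(y^t)=\tau_0$. Also $r_t(y^{t-1})=0$ and $r_t(y^t)=1$. Therefore $a_t(y^{t-1})=0$, $b_t(y^t)=-1$ and $c_\sigma(y^N)=0$. ■

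#### A.4.2. Reduction to polynomially many metrics.

Set
$$k=N^{14},\qquad M=\sqrt{40\log N},\qquad\delta=N^{-3/2}.$$
Call a convex function $H$ on $\mathbb R^k$ *regular* if $H(0)\le0$ and $|H(\theta)-\|\theta\|_1|\le2M$ for all $\theta$. For such a function, define
$$\mathcal F(H)=\{(\beta,u):\ \beta\ge-2M,\ \ \beta+\langle\theta,u\rangle\le H(\theta)\text{ for all }\theta\}.$$
This is a compact convex subset of $[-2M,0]\times[-1,1]^k$, and it contains $\{-2M\}\times[-1,1]^k$. One may read $\beta$ as a reward and $u$ as a vector of resource flows. We use two facts.

**(F1)** For regular functions, the average of the sets $\mathcal F(H_j)$ is $\mathcal F(\bar H)$, where $\bar H$ is the average of the $H_j$. Indeed, an affine minorant of a sum of finite convex functions is a sum of affine minorants (Rockafellar 1970, Theorem 16.4). Each resulting slope lies in $[-1,1]^k$, so it admits the intercept $-2M$. The intercepts can therefore all be chosen at least $-2M$.

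**(F2)** If $H,H'$ are regular, $|H-H'|\le\delta$ and $(\beta,u)\in\mathcal F(H)$, then $(\max\{\beta-\delta,-2M\},u)\in\mathcal F(H')$.

LEMMA 2. *There are regular functions $H_1,\ldots,H_{3N},\hat H$, where $H_j$ depends only on $\sigma_{1:t(j)}$ and $\hat H$ is deterministic, and a vector $\vartheta(\sigma)\in[-M,M]^k$, such that:*

*(i) $|\bar H-\hat H|\le\delta$ and $\hat H\ge-\delta$ everywhere, for every $\sigma$.*

*(ii) If each $(\beta_j,u_j)\in\mathcal F(H_j)$ is determined by $\sigma_{1:t(j)}$ and an independent random seed, then the averages over $j$ satisfy*
$$\mathbb E\big[-\bar\beta-\langle\vartheta,\bar u\rangle\big]\ge\frac1{4LM\sqrt N}.$$

PROOF. Let $[\theta]$ denote coordinatewise clipping to $[-M,M]$.

**Step 1: A sign matrix.** There is $G\in\{\pm1\}^{k\times\mathcal V}$, with columns $G_\alpha$, such that
$$|\langle G_\alpha,G_{\alpha'}\rangle|\le N^{-4}\quad\text{for }\alpha\ne\alpha', \tag{7}$$
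$$\|Gx-[Gx]\|_1\le N^{-4}\quad\text{whenever }|x|_2\le1,\ |x|_1\le N^2. \tag{8}$$
To see this, take independent uniform signs. By Hoeffding's inequality, (7) fails with probability at most $2\cdot4^Ne^{-N^6/2}$.

For fixed $x$, the left side of (8) is an average of $k$ independent terms $(|(Gx)_i|-M)_+$, each of mean at most $2e^{-M^2/2}$. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991) bound its expected supremum over $x$ by
$$2e^{-M^2/2}+CN^2\sqrt{\log(2|\mathcal V|)/k}=O(N^{-9/2}).$$
Markov's inequality completes the existence argument. Fix such a matrix.

**Step 2: Mapping prices to the tree.** For $\theta\in\mathbb R^k$, let
$$y_\alpha(\theta)=\sqrt N\langle G_\alpha,[\theta]\rangle,\qquad z_\alpha(\theta)=\operatorname{sign}(y_\alpha(\theta))\,(|y_\alpha(\theta)|-1/N)_+ .$$
Let $y_S$ be the restriction of $y(\theta)$ to a set $S$ of at most $N^4$ nodes. By (7), $\|Gy_S\|_2\le\sqrt2\,|y_S|_2$. Hence
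$$|y_S|_2^2=\sqrt N\langle Gy_S,[\theta]\rangle\le\sqrt{2N}\,M\,|y_S|_2.$$
Apply this to subsets of the support of $z(\theta)$. Since $2N^3M^2+1\le N^4$, it follows that
$$|\operatorname{supp}z(\theta)|\le2N^3M^2,\qquad|z(\theta)|_2\le\sqrt{2N}\,M. \tag{9}$$

**Step 3: Transferring a function.** Let $g$ be a function from Lemma 1. Call $(x,b)$ admissible if $|x|_1\le N^2$ and $x\cdot y+b\le g(y)$ for all $y$. This forces $|x|_2\le1$ and $b\le0$. Define
$$H_g(\theta)=\|\theta-[\theta]\|_1+\frac1M\sup_{(x,b)\text{ admissible}}\Big\{\langle[Gx],[\theta]\rangle+\frac{b-|x|_1/N}{\sqrt N}\Big\}.$$
For $|a|\le1$, the scalar function $t\mapsto|t-[t]|+a[t]$ has successive slopes $-1,a,1$ and is convex. Thus $H_g$ is a supremum of convex functions, and $H_g(0)\le0$. By (8),
$$\Big|H_g(\theta)-\|\theta-[\theta]\|_1-\frac{T_g(\theta)}{M\sqrt N}\Big|\le N^{-4},\qquad T_g(\theta)=\sup_{(x,b)\text{ admissible}}\Big\{x\cdot y(\theta)-\frac{|x|_1}N+b\Big\}. \tag{10}$$
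Directly from this definition,
$$T_g(\theta)\le g(y')\quad\text{whenever }|y'-y(\theta)|_\infty\le1/N. \tag{11}$$
In particular, $T_g(\theta)\le g(z)$ for $z=z(\theta)$.

For the reverse bound, take a subgradient $x$ of $g$ at $z$. Average it over sign flips of the even coordinates in which $z$ vanishes. The result is a subgradient that vanishes in those coordinates. By (9), the pair $(x,g(z)-x\cdot z)$ is then admissible.

In every even coordinate we have $x_\alpha z_\alpha\ge0$, and hence $x_\alpha(y_\alpha(\theta)-z_\alpha)=|x_\alpha|/N$. The one exceptional coordinate loses at most $2/N$. Therefore
$$g(z(\theta))-2/N\le T_g(\theta)\le g(z(\theta)). \tag{12}$$

Set $H_j=H_{g_j}$ and $\hat H=H_{\hat g}$. They are regular by (9), (10) and (12). The point $z(\theta)$ is the same for all of them, so Lemma 1(ii) gives
$$|\bar H-\hat H|\le2N^{-4}+\frac3{MN^{3/2}}\le\delta.$$
In the same way, $\hat g\ge0$ gives $\hat H\ge-\delta$. This proves (i).

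**Step 4: Proving (ii).** Let $\theta^t=Gy^t/\sqrt N$ and $\vartheta=[\theta^N]$. Each coordinate of $\theta^t$ is a martingale with increments $\pm1/\sqrt N$. By the Azuma-Hoeffding inequality, the event $\mathcal E=\{\|\theta^t\|_\infty\le M\text{ for all }t\}$ fails with probability at most $2Nke^{-M^2/2}=2N^{-5}$.

On $\mathcal E$, (7) gives $|y(\theta^t)-y^t|_\infty\le N^{-3}$. Thus (10), (11) and Lemma 1(iii) yield
$$\frac1{3N}\sum_jH_j(\theta^{t(j)})\le-\frac1{3LM\sqrt N}+N^{-4}.$$
Outside $\mathcal E$, we still have $\|\theta^t\|_\infty\le\sqrt N$ and $H_j(\theta^t)\le\sqrt N+2M$. The martingale property gives
$$\mathbb E[\beta_j+\langle\theta^N,u_j\rangle]=\mathbb E[\beta_j+\langle\theta^{t(j)},u_j\rangle]\le\mathbb E\,H_j(\theta^{t(j)}).$$
Average over $j$ and replace $\theta^N$ by $\vartheta$, which equals it on $\mathcal E$. We obtain
$$\mathbb E[\bar\beta+\langle\vartheta,\bar u\rangle]\le-\frac1{3LM\sqrt N}+O(N^{-4}),$$
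which proves (ii). ■

#### A.4.3. Proof of Theorem 3(a).

Take $N=\lceil\varepsilon^{-2/3}\rceil$, so that $\delta\le\varepsilon$. Suppose first that $K=2k$ and that $3N$ divides $\Gamma$. Map $(\beta,u)$ to the outcome
$$\Big(\big(\tfrac12+\tfrac\beta{4M}\big)\mathbf 1_k,\ \tfrac12(\mathbf 1_k+u)\Big)\in[0,1]^{2k}.$$
Divide the horizon into $3N$ equal stages. Every period of stage $j$ offers the image of $\mathcal F(H_j)$. The forecast is the image of $\mathcal F(\hat H)$.

By (F1) and (F2), $d_\infty(A,\hat A)\le\delta$. Since $(-2\delta,0)\in\mathcal F(\bar H)$, the hindsight optimum is at least $-\delta$. The stage averages of any online policy satisfy the hypothesis of Lemma 2(ii). Moreover,
$$\big\|\bar f-\tfrac12\mathbf 1\big\|_p\ge\big\|\bar f-\tfrac12\mathbf 1\big\|_1=\frac{|\bar\beta|}{8M}+\frac{\|\bar u\|_1}4\ge\frac{-\bar\beta-\langle\vartheta,\bar u\rangle}{8M}.$$

For general $K$ and $\Gamma$, small $\varepsilon_0$ ensures $2k\le K$ and $3N\le\Gamma$. Add metrics as in Section A.3. Give each stage $\lfloor\Gamma/3N\rfloor$ periods, offer only $\frac12\mathbf 1$ in the remaining periods, and adjust the forecast accordingly. Each operation shrinks distances by at most a factor of two. Altogether,
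$$\mathbb E[\mathrm{Reg}]\ge\frac1{128LM^2\sqrt N}-\delta\ge\frac c{\sqrt N\log^2N},$$
which proves (a). ■

#### A.4.4. Proof of Theorem 3(b).

We run $J$ copies of the construction. Their losses accumulate on one metric, while their forecast errors fall on disjoint sets of metrics. Set
$$J=\min\Big\{\Big\lfloor\frac{\log K}{10\log(1/\varepsilon)}\Big\rfloor,\Big\lfloor\frac1\varepsilon\Big\rfloor\Big\}\ge1,\qquad N=\max\{N_0,\lceil(J\varepsilon)^{-2/3}\rceil\}.$$
For small $\varepsilon_0$, we have $(2k)^J\le K$, $3NJ\le\Gamma$ and $\delta/J\le\varepsilon$.

**Step 1: One copy.** Let $\Omega$ be the set of vectors in $[0,2]^{2k}$ whose entries average to 1. For regular $H$, define the convex set of load vectors
$$\mathcal D(H)=\{-2\beta\omega-2M(u,-u):\ (\beta,u)\in\mathcal F(H),\ \omega\in\Omega\}\subseteq[-2M,10M]^{2k}.$$
Since $a\Omega+b\Omega=(a+b)\Omega$ for $a,b\ge0$, (F1) shows that the sets $\mathcal D(H_j)$ average to $\mathcal D(\bar H)$.

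For every index $i$, some member of $\Omega$ vanishes at $i$. Charge the decrease of $\beta$ in (F2) to this member. This gives the following fact.

**(F3)** For every $i$, each point of $\mathcal D(\bar H)$ can be moved into $\mathcal D(\hat H)$ by changing every coordinate by at most $4\delta$ and leaving coordinate $i$ fixed. The same holds with the two sets exchanged.

Define the probability vector
$$\pi=\frac1{2k}\Big(\mathbf 1+\frac{(\vartheta,-\vartheta)}{2M}\Big).$$
Its entries are at least $1/(4k)$, so $\pi\cdot\omega\ge1/2$ on $\Omega$. Every load vector $\ell$ generated by $(\beta,u)$ thus satisfies
$$\pi\cdot\ell\ge-\beta-\langle\vartheta,u\rangle. \tag{13}$$

**Step 2: Nesting.** Index the metrics by $\{1,\ldots,2k\}^J$. There are $J$ rounds of $3N$ equal stages. In each period of round $r$, the DM chooses one load vector for every prefix of length $r-1$. Its $i$th entry is charged to all metrics that begin with that prefix followed by $i$. The outcome of a metric is $\frac12-\text{load}/(20M)$, which lies in $[0,1]$.

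Round $r$ has one active prefix $(i_1,\ldots,i_{r-1})$ and uses a fresh $\sigma$. In stage $j$, the active prefix is offered $\mathcal D(H_j)$, and every other prefix is offered $\mathcal D(\hat H)$. After the round, $i_r$ is drawn from that round's $\pi$. The sequence does not depend on the DM's actions. The forecast is the region obtained by offering $\mathcal D(\hat H)$ everywhere.

Apply (F3) in round $r$ with $i=i_r$. The correction affects only metrics that extend $(i_1,\ldots,i_{r-1})$ but not $(i_1,\ldots,i_r)$. These sets are disjoint across rounds, and each round has weight $1/J$. Hence $d_\infty(A,\hat A)\le\delta/J\le\varepsilon$.

**Step 3: The regret.** In hindsight, the DM can attain the round average $(\beta,u)=(-2\delta,0)$ with $\omega=\mathbf 1$, for every round and prefix. The optimum is therefore at least $\frac12-\delta$.

Under any online policy, (13) and Lemma 2(ii) show that metric $(i_1,\ldots,i_J)$ has expected average load at least $1/(4LM\sqrt N)$ in every round. Duplicate metrics to reach $K$, and add periods as in Section A.4.3. Then
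$$\mathbb E[\mathrm{Reg}]\ge\frac1{160LM^2\sqrt N}-\delta\ge\frac{c\,(J\varepsilon)^{1/3}}{\log^2(1/\varepsilon)}.$$
Finally, $J\varepsilon\ge c\min\{1,\varepsilon\log K\}/\log(1/\varepsilon)$, which proves (b). ■

## B. Supplementary Details on Computation

Algorithm 1 solves a nonconvex problem in each period, and Theorem 2 obtains $\rho$ by a minimax argument. We do not claim polynomial running time for either. For finite $p$, access through oracles alone cannot provide it.

Call a policy *black-box* if it accesses $\hat A$ and the observed sets only through linear optimization oracles, and selects only outcomes that an oracle has returned.

PROPOSITION 2. *Let $p<\infty$, $\varepsilon\le1/4$, $K\ge\varepsilon^{-p}$, and let $\Gamma$ be even. Every black-box policy making at most $\frac12\exp(\varepsilon^{2p}K/8)$ calls has $\mathbb E[\mathrm{Reg}]\ge1/32$ on some instance with forecast error at most $\varepsilon$.*

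PROOF. We work in $[-1,1]^K$ with $\phi(v)=-\|v\|_p$. Rescaling to $[0,1]^K$ halves all distances. Let $\eta=\lfloor\varepsilon^pK\rfloor/K\ge\varepsilon^p/2$ and
$$S=\{u:\|u\|_\infty\le1,\ \|u\|_1\le\eta\}.$$
Every point of $S$ has $p$-norm at most $\varepsilon$.

Draw $\xi$ uniformly from $\{\pm\frac12\}^K$. Offer $S\cup\{-\xi\}$ in the first half of the horizon and $\{\xi\}$ in the second. Let $\hat A=\frac12\operatorname{conv}(S\cup\{\xi\})$. Both $A$ and $\hat A$ contain the segment $[0,\xi/2]$ and lie within $\varepsilon$ of it. The hindsight optimum is 0.

Let the oracles break ties in favor of a fixed maximizer over $S$. For a fixed query $\theta\ne0$, put $T=\max_{u\in S}\langle\theta,u\rangle$. The $\eta K$ largest entries of $\theta$ contribute at most $T/2$ to $\pm\langle\theta,\xi\rangle$, and all other entries have size at most $T/\eta$. By Hoeffding's inequality, the query returns the hidden point with probability at most $e^{-\eta^2K/2}$.

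Compare the execution with one in which the hidden points are absent. By a union bound, with probability at least $1/2$ all first-half outcomes lie in $S$. In that case $\|\bar f\|_p\ge(\frac12-\varepsilon)/2\ge1/8$. Rescaling gives the claim. ■

## C. Supplementary Details on Extensions

### C.1. Long-Term Constraints

Suppose $\bar f$ should lie in a closed convex set $S$ with $A\cap S\ne\emptyset$, and the DM knows a bound $\varepsilon$ on the forecast error. Choose $w$ to maximize $\phi$ over the points of $\hat A$ within distance $\varepsilon$ of $S$.

Some such point lies within $\varepsilon$ of the constrained hindsight optimum. Hence both $\max_{A\cap S}\phi-\phi(\bar f)$ and the distance from $\bar f$ to $S$ are at most $\varepsilon+\|\bar f-w\|_p$. Theorems 1 and 2 apply without a Slater cond
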